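# OPTIMAL DAMPING OF ASYNCHRONOUS ITERATIONS FOR SINGULAR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the iteration matrix of a weak regular splitting of an irreducible singular M-matrix, and measure vectors in the maximum norm weighted by the positive null vector. Consider asynchronous schedules in which delays are smaller than $D$ and each component is updated between $m$ and $Bm$ times in any $D$ consecutive steps. It is shown that there exist fixed damping parameters, one per component, with which the iteration halves its error in $O(\|(I-P)^{\#}\|BD)$ steps under every such schedule, where $\#$ denotes the group inverse. The constant is absolute and no symmetry is assumed. For bounded $B$, this order is the best possible for every matrix. An explicit two-stage iteration attains the same order when $m$, $B$, and the order of $\|(I-P)^{\#}\|$ are known. In contrast, with any common damping parameter, two processors without delays can need a number of steps exponential in $\|(I-P)^{\#}\|$.

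**Key words.** asynchronous iteration, singular M-matrices, rate of convergence, damping, group inverse, two-stage iteration, pseudocontractions, Markov chains

**AMS subject classifications.** 15B48, 60J10, 65F10, 65Y05

## 1. Introduction.

Stationary distributions of Markov chains and discretized elliptic problems with periodic or Neumann boundary conditions lead to systems $Ax=b$ in which $A$ is a singular M-matrix. For a nonsingular M-matrix, asynchronous relaxation converges at a rate controlled by the spectral radius of the iteration matrix [10, 5]. In the singular case this radius is one, and the classical theory is largely qualitative. Convergence under bounded delays was proved by Lubachevsky and Mitra [14] and, for nonexpansive maps, by Tseng, Bertsekas, and Tsitsiklis [20]. Su and Bhaya [19] obtained it for two-stage and asynchronous multisplittings by showing that long products of iteration operators are *pseudocontractive*, that is, strictly reduce the distance to the solution set.

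Bounds obtained by quantifying arguments of this type deteriorate exponentially with the order $n$ of the matrix and with the delay; see Nedić and Ozdaglar [15]. Polynomial bounds are known for random updates, for positive definite systems [4, 9] and for averaging on undirected or Eulerian graphs [11]. Avrachenkov, Brown, and Litvak [3] prove geometric convergence of a residual-passing method for Markov chains under conditions on the schedule. One can also make the problem nonsingular by freezing a component [6]. The convergence time is then governed by the hitting time of one state, which is at least $n-1$ for a doubly stochastic matrix, however well conditioned the problem is.

This paper determines how fast the classical asynchronous iteration can be made to converge, in the worst case over schedules with bounded delays and comparable processor speeds. The answer is the condition number $\kappa$, of the order of $\|(I-P)^{\#}\|$, which is defined in section 2. Section 3 contains the main result: for every weak regular splitting of an irreducible singular M-matrix, some fixed diagonal damping gives a halving time of order $\kappa D$, where $D$ bounds the delays and the gaps between updates. No damping does better. If speeds may differ by a factor $B$, the upper bound is multiplied by $B$. The result appears to be new even for the synchronous iteration.

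The optimal damping depends on the matrix, and its existence is proved by a probabilistic argument. Section 4 gives an explicit two-stage iteration with the same bound, which needs only an estimate of $\kappa$ and bounds on the update frequencies. It also covers overlapping multisplittings, and nonexpansive maps with a convex fixed point set and an error bound. Section 5 shows that a common damping parameter can be exponentially slow, and that the factor $B$ cannot in general be improved by more than a logarithm.

## 2. Damped asynchronous iterations and their halving time.

Let $A$ be an irreducible singular M-matrix of order $n\ge2$, with positive null vector $v$. A consistent right-hand side is removed by subtracting a solution. As in [19], a diagonal similarity reduces us to $v=e=(1,\dots,1)^T$. The linear iterations below commute with this similarity, so $v$ is not needed to run them. Throughout, $\|\cdot\|$ is the maximum norm, which is $\max_i|x_i|/v_i$ in the original variables.

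Let $A=M-N$ be a weak regular splitting, that is, $M^{-1}\ge0$ and $P=M^{-1}N\ge0$. Then $P$ is stochastic and its fixed points form the line $X^*=\{\alpha e \mid \alpha\in\mathbb R\}$. Hence $P$ has a unique stationary distribution $\pi$, possibly with zero entries. Note that $\operatorname{dist}(x,X^*)=\frac12(\max_i x_i-\min_i x_i)$. Let $\kappa$ be the smallest constant such that

$$\operatorname{dist}(x,X^*)\le\kappa\,\|x-Px\|\quad\text{for all }x. \tag{2.1}$$

*Remark.* We have $\kappa\ge\frac12$, since $\|x-Px\|\le2\operatorname{dist}(x,X^*)$. Moreover,

$$\kappa\le\|(I-P)^{\#}\|\le4\kappa .$$

The first inequality follows from $x-e\pi^Tx=(I-P)^{\#}(x-Px)$. For the second, $x=(I-P)^{\#}y$ satisfies $\|x-Px\|\le2\|y\|$ and $\pi^Tx=0$, and the latter gives $\|x\|\le2\operatorname{dist}(x,X^*)$. For the relation of this quantity to mixing at a random time, see Aldous, Lovász, and Winkler [1].

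A *schedule* consists of update sets $U_k\subset\{1,\dots,n\}$ and integer delays $d_{ij}(k)$, $k\ge0$. Let $1\le m\le D$ be integers and let $B\ge1$. The schedule is of *class* $(D,m,B)$ if

- $0\le d_{ij}(k)<D$ for all $i,j,k$, and
- each index belongs to at least $m$ and at most $Bm$ of any $D$ consecutive sets $U_k$.

Thus $B$ bounds the ratio of processor speeds. Every schedule with bounded delays and bounded gaps between updates is of class $(D,1,D)$ for some $D$. The class $(1,1,1)$ contains only the synchronous schedule. A *damping* is a matrix $\Omega=\operatorname{diag}(\omega_i)$ with $0<\omega_i\le1$.

**ALGORITHM** (damped asynchronous iteration). Given $x(1-D),\dots,x(0)$, for $k=0,1,\dots$ set $x_i(k+1)=x_i(k)$ if $i\notin U_k$, and

$$x_i(k+1)=(1-\omega_i)x_i(k)+\omega_i\sum_jP_{ij}\,x_j(k-d_{ij}(k))\quad\text{if }i\in U_k. \tag{2.2}$$

The error is measured over all vectors that can still be read:

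$$r(k)=\min_{x^*\in X^*}\ \max_{k-D<t\le k}\|x(t)-x^*\|.$$

A ball centered in $X^*$ that contains these vectors contains all later ones, so $r$ is nonincreasing. For a given class, the *halving time* $\mathcal T(\Omega)$ is the least $K$ such that $r(K)\le r(0)/2$ for all initial data and all schedules of the class; it is infinite if there is no such $K$. Classes are invariant under time shifts, so

$$r(k)\le2^{-\lfloor k/\mathcal T(\Omega)\rfloor}r(0).$$

If $\mathcal T(\Omega)<\infty$, then $x(k)$ converges to a solution and lies within $2r(k)$ of its limit.

**PROPOSITION 2.1.** *For every class $(D,m,B)$ and every damping, $\mathcal T(\Omega)\ge\kappa D/2$.*

*Proof.* Choose $y$ with $\|y-Py\|=1$ and $\operatorname{dist}(y,X^*)=\kappa$, and let all initial vectors equal $y$. Update all components at the steps with $k\bmod D<m$, with all delays equal to $D-1$. Induction in (2.2) gives $\|x(t)-y\|\le\lceil t/D\rceil$. Therefore

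$$r(k)\ge\operatorname{dist}(x(k-D+1),X^*)\ge\kappa-\lfloor k/D\rfloor,$$

while $r(0)=\kappa$. ∎

The same proof applies whenever each value stored for component $i$ is a convex combination of values previously stored for $i$ and of delayed sums as in (2.2). It therefore also covers time-dependent damping and the two-stage iteration (4.5) below with $f(x)=Px$.

We shall use the usual probabilistic reading of an averaging process. The *backward walk* moves on nodes $(i,t)$. From $(i,k+1)$, $k\ge0$, it goes to $(i,k)$ if $i\notin U_k$. If $i\in U_k$, it goes to $(i,k)$ with probability $1-\omega_i$, and it *jumps* to $(j,k-d_{ij}(k))$ with probability $\omega_iP_{ij}$. It stops on reaching a time $t\le0$. By (2.2), $x_i(t)$ is the expected initial value at the node where the walk from $(i,t)$ stops. Whatever the schedule, successive jumps follow the Markov chain with transition matrix $P$.

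Write $p(u;s,t)$ for the probability that the walk from the node $u$ visits $(s,t)$.

**PROPOSITION 2.2.** *Let $K\ge D$. Suppose that any two nodes $u,u'$ with times in $(K-D,K]$ satisfy $\sum_s\min\{p(u;s,0),p(u';s,0)\}\ge\eta$. Then $r(K)\le(1-\eta)r(0)$.*

*Proof.* The two stopping distributions have a common part of mass $\eta$, and the initial values lie in an interval of length $2r(0)$. Hence the values at $u$ and $u'$ differ by at most $2(1-\eta)r(0)$. ∎

## 3. Optimal damping of a weak regular splitting.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. For every weak regular splitting of an irreducible singular M-matrix and every class $(D,m,B)$, there is a damping $\Omega$ with $\mathcal T(\Omega)\le C\kappa BD$. Consequently,*

$$\tfrac12\,\kappa D\ \le\ \inf_\Omega\mathcal T(\Omega)\ \le\ C\kappa BD .$$

The damping equals one outside a set $S$ that depends only on $P$. Two backward walks may pass through the same indices and still never meet, because the schedule controls their timing. Damping on $S$ holds a walk long enough for the other to arrive. For this to work, $S$ must be reached quickly, and walks leaving different points of $S$ must land in $S$ with overlapping distributions.

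The following lemma produces such a set. It combines mixing at a geometric time (cf. Peres and Sousi [17]) with random selection followed by deletion, the alteration method of [2]. Let $(X_t)$ be the Markov chain with matrix $P$. Given $S$, put

$$\tau=\min\{t\ge0\mid X_t\in S\},\qquad \tau^+=\min\{t\ge1\mid X_t\in S\}.$$

**LEMMA 3.2.** *Let $H=\lceil80000\,\kappa\rceil$. There are a nonempty set $S$ and numbers $\phi_j\in[0,1]$, $\beta_j\in(0,1]$, $j\in S$, such that $\phi(S):=\sum_{j\in S}\phi_j\ge1/400$ and the following hold.*

(i) *$\mathbb P_i(\tau\le H)\ge10^{-3}$ for $1\le i\le n$.*

(ii) *For $j\in S$, $\mathbb P_j(X_{\tau^+}\ne j)\le\beta_j$ and $\mathbb E_j\min(\tau^+,H)\le2H\beta_j$.*

(iii) *For $j\in S$, with $q_{js}=\mathbb P_j(\tau^+\le H,\ X_{\tau^+}=s)$,*

$$\sum_{s\in S\setminus\{j\}}\left(\phi_s-q_{js}/\beta_j\right)_+\le\phi(S)/4 .$$

*Proof.* Put

$$\sigma=\frac1{4000\kappa},\qquad\varepsilon=\frac1{200},\qquad\delta=2\sigma\kappa=\frac1{2000},\qquad\gamma=(1-\sigma)^H\le\exp(-20).$$

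Let $\zeta$ be independent of the chain, with $\mathbb P(\zeta\ge t)=(1-\sigma)^t$ for $t=0,1,\dots$. The matrix $R=\sigma(I-(1-\sigma)P)^{-1}$ has entries $R_{is}=\mathbb P_i(X_\zeta=s)$.

For $y\in[0,1]^n$, the vector $x=Ry$ lies in $[0,1]^n$ and satisfies $x-Px=\sigma(y-Px)$. By (2.1), its entries differ by at most $\delta$. Since $\pi^Tx=\pi^Ty$,

$$|(Ry)_i-\pi^Ty|\le\delta\quad\text{for all }i\text{ and all }y\in[0,1]^n. \tag{3.1}$$

Let $h_{is}$ be the probability that the chain from $i$ visits $s$ at some time $0\le t\le\zeta$, and let $\phi_s=\sum_i\pi_ih_{is}$. As $\zeta$ is memoryless, $R_{is}=h_{is}R_{ss}$, and hence $\pi_s=\phi_sR_{ss}$. Thus, for every $i$,

$$\sum_sR_{ss}\phi_s=1,\qquad\sum_sR_{ss}h_{is}=1,\qquad\sum_sR_{ss}(\phi_s-h_{is})_+\le\delta. \tag{3.2}$$

The last relation is (3.1) for the indicator of $\{s\mid\pi_s>R_{is}\}$.

*Choice of $S$.* Form a random set $S_0$ by including each $s$ independently with probability $\varepsilon R_{ss}$. Let $S$ consist of those $j\in S_0$ for which

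$$\sum_{s\in S_0\setminus\{j\}}h_{js}\le4\varepsilon\quad\text{and}\quad\sum_{s\in S_0\setminus\{j\}}(\phi_s-h_{js})_+\le4\varepsilon\delta. \tag{3.3}$$

The two sums are independent of the event $j\in S_0$. By (3.2), their means are at most $\varepsilon$ and $\varepsilon\delta$. Markov's inequality gives $\mathbb P(j\in S)\ge\varepsilon R_{jj}/2$, and so $\mathbb E\,\phi(S)\ge\varepsilon/2$. Fix a realization with $\phi(S)\ge\varepsilon/2=1/400$. Both inequalities in (3.3) remain true with $S$ in place of $S_0$.

*Part* (i). Let $\psi_i=\mathbb P_i(\tau\le\zeta)$. Conditioning on the first visit to $S$ and using (3.3), we get $\sum_{s\in S}h_{is}\le(1+4\varepsilon)\psi_i$. Averaging over $\pi$ yields $\pi^T\psi\ge1/500$, so $(R\psi)_i\ge3/2000$ by (3.1).

If $\zeta'$ is an independent copy of $\zeta$, then $(R\psi)_i\le\mathbb P_i(\tau\le\zeta+\zeta')$. Since $\mathbb P(\zeta+\zeta'>H)\le2\sqrt\gamma<10^{-4}$, part (i) follows. In particular, $\tau^+$ is finite almost surely.

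*Part* (ii). For $j,s\in S$ put

$$Q_{js}=\mathbb P_j(\tau^+\le\zeta,\ X_{\tau^+}=s),\qquad\beta_j=1-Q_{jj}\ge\sigma .$$

The first inequality of (ii) is immediate. The function $t\mapsto1-(1-\sigma)^t$ is increasing and concave, so

$$\beta_j\ge\mathbb P_j(\zeta<\tau^+)=\mathbb E_j\left[1-(1-\sigma)^{\tau^+}\right]\ge\frac{1-\gamma}{H}\,\mathbb E_j\min(\tau^+,H).$$

This gives the second.

*Part* (iii). Let $s\in S\setminus\{j\}$. Summing over the number of returns to $j$ shows that $\bar Q_{js}=Q_{js}/\beta_j$ is the probability that the chain from $j$ enters $S\setminus\{j\}$ by time $\zeta$ and first does so at $s$. Hence $\bar Q_{js}\le h_{js}$ and

$$h_{js}-\bar Q_{js}=\sum_{l\in S\setminus\{j,s\}}\bar Q_{jl}h_{ls}.$$

Applying the first inequality of (3.3) twice, we obtain

$$\sum_{s\in S\setminus\{j\}}(h_{js}-\bar Q_{js})\le16\varepsilon^2 .$$

Next, $Q_{js}\le q_{js}+\gamma\,\mathbb P_j(\tau^+>H,\ X_{\tau^+}=s)$, and $\mathbb P_j(\tau^+>H)\le2\beta_j$ by (ii). Thus

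$$\sum_{s\in S\setminus\{j\}}(\bar Q_{js}-q_{js}/\beta_j)_+\le2\gamma .$$

Together with the second inequality of (3.3), these estimates bound the sum in (iii) by $4\varepsilon\delta+16\varepsilon^2+2\gamma<1/1600\le\phi(S)/4$. ∎

*Proof of Theorem* 3.1. The lower bound is Proposition 2.1. With the notation of Lemma 3.2, define

$$\omega_i=1\quad(i\notin S),\qquad\omega_j=\frac1{18BmH\beta_j}\quad(j\in S). \tag{3.4}$$

Part (ii) gives $2H\beta_j\ge1$, so $\omega_j\le1/9$. Fix a schedule of class $(D,m,B)$.

A walk at $(i,t)$ with $i\notin S$ and $t\ge2D$ jumps at the latest step $k<t$ with $i\in U_k$. Since $k\ge t-D$, it lands at a time greater than $t-2D$.

Whenever the walk jumps from a node $(j,k+1)$ with $j\in S$, draw an independent path $X_0=j,X_1,\dots,X_{\tau^+}$ of the chain, and use it for this and the following jumps. Call this an *excursion*. By the preceding observation, for every $t_0\ge0$,

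$$2D\tau^+\le k+1-t_0\quad\Longrightarrow\quad\text{the excursion is completed at a time}\ \ge t_0. \tag{3.5}$$

**LEMMA 3.3.** *Let $j\in S$ and $0\le t_0\le t\le t_0+3HD$. With probability at least $1/2$, the walk from $(j,t)$ reaches $(j,t_0)$ without visiting another index of $S$.*

*Proof.* Call a step $k\in[t_0,t)$ a failure if the walk jumps from $(j,k+1)$ and the excursion has $X_{\tau^+}\ne j$ or $2D\tau^+>k+1-t_0$. If no failure occurs, then by (3.5) each excursion returns to $j$ at a time at least $t_0$, and the stated event holds.

Group the steps according to $aD<k+1-t_0\le(a+1)D$, where $0\le a<3H$. Each group has at most $Bm$ steps with $j\in U_k$. The probability of a failure is therefore at most

$$Bm\,\omega_j\sum_{a=0}^{3H-1}\left[\beta_j+\mathbb P_j(2\tau^+>a)\right]=Bm\,\omega_j\left[3H\beta_j+\mathbb E_j\min(2\tau^+,3H)\right].$$

By Lemma 3.2(ii), this is at most $9BmH\beta_j\omega_j=1/2$. ∎

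*Proof of Theorem* 3.1 (*continued*). Let $t_1=3HD$, and let $j,s\in S$ be distinct. At least $Hm$ steps $k\in[2HD,3HD)$ have $j\in U_k$. For each of them, consider the event that the walk from $(j,t_1)$

1. reaches $(j,k+1)$ without visiting another index of $S$,
2. starts there an excursion with $\tau^+\le H$ and $X_{\tau^+}=s$, and
3. later visits $(s,0)$.

By (3.5), the excursion ends at a time in $[0,t_1]$. Lemma 3.3, used twice, and the Markov property show that the event has probability at least $\omega_jq_{js}/4$. The events are disjoint, because $k$ is the step at which the first excursion not ending at $j$ begins. Hence

$$p((j,t_1);s,0)\ge\frac{Hm\,\omega_jq_{js}}4=\frac1{72B}\,\frac{q_{js}}{\beta_j}.$$

Lemma 3.3 also gives $p((j,t_1);j,0)\ge1/2$. For $s\in S$ define $g_j(s)=\min\{\phi_s,\ 72B\,p((j,t_1);s,0)\}$. Then $g_j(j)=\phi_j$, and by Lemma 3.2(iii),

$$0\le g_j(s)\le\phi_s,\qquad\sum_{s\in S}g_j(s)\ge\tfrac34\phi(S). \tag{3.6}$$

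Now let $K=(5H+1)D$, and let $u$ be any node with time in $(K-D,K]$. By Lemma 3.2(i), with probability at least $10^{-3}$ the walk from $u$ reaches $S$ in at most $H$ jumps. It then does so at a time in $[t_1,t_1+3HD]$. By Lemma 3.3,

$$\sum_{j\in S}p(u;j,t_1)\ge\frac1{2000}.$$

The walk visits at most one node with time $t_1$. Therefore, for $s\in S$,

$$p(u;s,0)\ge\sum_{j\in S}p(u;j,t_1)\,p((j,t_1);s,0)\ge\frac{g_u(s)}{144000B},$$

where $g_u$ is a convex combination of the $g_j$ and so satisfies (3.6). For two such nodes $u,u'$,

$$\sum_{s\in S}\min\{g_u(s),g_{u'}(s)\}\ge\sum_{s\in S}\left[g_u(s)+g_{u'}(s)-\phi_s\right]\ge\frac{\phi(S)}2\ge\frac1{800}.$$

Proposition 2.2 applies with $\eta=(1.2\cdot10^8B)^{-1}$. Repeating the estimate for the shifted schedules gives $\mathcal T(\Omega)\le K\lceil1/\eta\rceil$. Since $\kappa\ge1/2$, this is at most $C\kappa BD$. ∎

The synchronous case is a statement about Markov chains.

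**COROLLARY 3.4.** *For every irreducible stochastic matrix $P$ of order at least two, there are a damping $\Omega$ and an integer $K\le C\kappa$ such that any two rows of $(I-\Omega+\Omega P)^K$ are at total variation distance at most $1/2$. No damping achieves this with $K<\kappa/2$.*

*Proof.* Take $A=I-P$, $M=I$, and the class $(1,1,1)$. The supremum of $r(K)/r(0)$ is then the largest total variation distance between two rows. ∎

*Remark.* Boczkowski, Peres, and Sousi [7] showed by example that the mixing time of a nonreversible chain can be sensitive to its holding probabilities. Corollary 3.4 identifies, for every chain, the order of the least mixing time obtainable by adding such probabilities. The stationary distribution changes, becoming proportional to $\pi_i/\omega_i$, but the solution set $X^*$ does not.

*Example* 1. Let $P$ be the cyclic shift, $(Px)_i=x_{i+1}$ with indices modulo $n$. Then $\kappa=\lfloor n/2\rfloor/2$. For every $\omega\in(0,1]$, the matrix $(1-\omega)I+\omega P$ has an eigenvalue other than $1$ whose squared modulus is at least $1-O(n^{-2})$. Thus the synchronous iteration with a common parameter needs at least of order $n^2$ steps. With (3.4), $O(n)$ steps suffice under all schedules of any fixed class.

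## 4. Asynchronous two-stage iterations.

Lemma 3.2 is not meant as an algorithm, since it uses $R$ and $\pi$. The search for $S$ can be avoided by giving every component a second, heavily damped variable $z_i$. In the linear case, this leads to a two-stage method with outer splitting $A=(A+\mu I)-\mu I$.

The ingredients are familiar. They are the proximal point method [18], a slowly averaged proximal center as used by Zhang and Luo [22], separation of time scales [8], and asynchronous inner iterations [12]. What has to be shown is that the optimal order is retained although no processor knows when an inner iteration has converged. We prove this for a general pseudocontraction.

Let $X^*\subset\mathbb R^n$ now be any nonempty closed convex set. Let $J:\mathbb R^n\to\mathbb R^n$ be pseudocontractive with factor $1/4$:

$$\|Jz-x^*\|\le\|z-x^*\|\ \ (x^*\in X^*),\qquad\operatorname{dist}(Jz,X^*)\le\tfrac14\operatorname{dist}(z,X^*). \tag{4.1}$$

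For $i\in U_k$, let $\Phi_{ik}:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $\sigma_{ik}\in(0,1]$ satisfy, for all arguments,

$$\Phi_{ik}(Jz,z)=(Jz)_i,\qquad|\Phi_{ik}(x,z)-\Phi_{ik}(x',z')|\le(1-\sigma_{ik})\|x-x'\|+\sigma_{ik}\|z-z'\|. \tag{4.2}$$

**ALGORITHM** (asynchronous two-stage iteration). Given $x(t)$ and $z(t)$ for $-D<t\le0$, and weights $\alpha_{ik}\in(0,1]$, leave the components outside $U_k$ unchanged, and for $i\in U_k$ set

$$\begin{aligned}x_i(k+1)&=(1-\alpha_{ik})x_i(k)+\alpha_{ik}\Phi_{ik}(\hat x,\hat z),\\ z_i(k+1)&=(1-\omega)z_i(k)+\omega x_i(k).\end{aligned} \tag{4.3}$$

Each component of $\hat x$ and $\hat z$ is read at some time in $(k-D,k]$. The error $r(k)$ is defined as before, with the maximum taken over both $x(t)$ and $z(t)$.

**THEOREM 4.1.** *Assume (4.1), (4.2), and $\alpha_{ik}\sigma_{ik}\ge\sigma>0$. Let $L=\lceil3/\sigma\rceil$ and $\omega=1/(64BmL)$. Then, for every schedule of class $(D,m,B)$,*

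$$r(k+4LD)\le\left(1-\frac1{80B}\right)r(k),\qquad k\ge0.$$

*In particular, $x(k)$ and $z(k)$ converge to a common point of $X^*$, and the error is halved in $O(BD/\sigma)$ steps.*

*Proof.* It suffices to take $k=0$. Let $r=r(0)$ be attained at $x^*\in X^*$. Since $Jx^*=x^*$, (4.2) shows that all later $x(t)$ and $z(t)$ stay within $r$ of $x^*$. Each update thus changes $z_i$ by at most $2\omega r$, so

$$\|z(t)-z(0)\|\le4LBm\cdot2\omega r=r/8,\qquad0\le t\le4LD.$$

Let $y=Jz(0)$. We claim that, for $a=0,\dots,L$,

$$\|x(t)-y\|\le r/8+2r(1-\sigma)^a,\qquad2aD\le t\le4LD. \tag{4.4}$$

For $a=0$ this follows from $\|y-x^*\|\le r$. Assume (4.4) for $a$, and let $2(a+1)D\le t\le4LD$. The last step $k<t$ with $i\in U_k$ satisfies $k\ge t-D$, so it reads only data with times in $[2aD,4LD]$. Comparing with $\Phi_{ik}(y,z(0))=y_i$ gives

$$|x_i(t)-y_i|\le(1-\alpha_{ik}\sigma_{ik})\left[r/8+2r(1-\sigma)^a\right]+\alpha_{ik}\sigma_{ik}\,r/8,$$

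which implies (4.4) for $a+1$.

By (4.1), some $y^*\in X^*$ has $\|y-y^*\|\le r/4$. Since $2(1-\sigma)^L<1/8$, we obtain

$$\|x(t)-y^*\|\le r/2,\qquad2LD\le t\le4LD.$$

Put $\eta=1/(40B)$ and $c^*=(1-\eta)x^*+\eta y^*\in X^*$. Let $(4L-1)D<t\le4LD$. The triangle inequality gives $\|x(t)-c^*\|\le(1-\eta/2)r$.

Between times $2LD$ and $t$, the variable $z_i$ is updated at least $(2L-1)m\ge5Lm/3$ times. Hence $z_i(t)=(1-w)z_i(2LD)+w\xi$, where $\xi$ is a convex combination of values $x_i(k)$ with $2LD\le k<t$, and

$$w\ge1-\exp\left(-\frac5{192B}\right)\ge\frac5{192B+5}\ge\eta .$$

We can therefore write $z_i(t)=(1-\eta)\xi'+\eta\xi$ with $|\xi'-x_i^*|\le r$ and $|\xi-y_i^*|\le r/2$. Thus $\|z(t)-c^*\|\le(1-\eta/2)r$ as well, which proves the estimate.

Finally, all iterates after time $k$ lie in a ball of radius $r(k)$ centered in the closed set $X^*$. This gives convergence. ∎

**COROLLARY 4.2.** *Let $f:\mathbb R^n\to\mathbb R^n$ satisfy $\|f(x)-f(x')\|\le\|x-x'\|$, and let its fixed point set $X^*$ be nonempty and convex. Suppose that $\operatorname{dist}(x,X^*)\le\bar\kappa\|x-f(x)\|$ for all $x$, with $\bar\kappa\ge1/2$. Put $\sigma=1/(8\bar\kappa)$, and choose $\omega$ as in Theorem 4.1. Then the updates*

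$$x_i\leftarrow(1-\sigma)f_i(\hat x)+\sigma z_i,\qquad z_i\leftarrow(1-\omega)z_i+\omega x_i, \tag{4.5}$$

*performed simultaneously for $i\in U_k$, halve the error in $O(\bar\kappa BD)$ steps under every schedule of class $(D,m,B)$.*

*Proof.* Let $Jz$ be the fixed point of the contraction $x\mapsto(1-\sigma)f(x)+\sigma z$. Then (4.2) holds with $\sigma_{ik}=\sigma$. For $x^*\in X^*$ we have $\|Jz-x^*\|\le(1-\sigma)\|Jz-x^*\|+\sigma\|z-x^*\|$, which is the first part of (4.1). The second follows from

$$\|Jz-f(Jz)\|=\sigma\|z-f(Jz)\|\le2\sigma\operatorname{dist}(z,X^*).$$

Apply Theorem 4.1 with $\alpha_{ik}=1$. ∎

For $f(x)=Px$ and $\bar\kappa$ of the order of $\kappa$, this is the bound of Theorem 3.1. The price is one additional number per component, which is never communicated.

**COROLLARY 4.3.** *Let $A$ be a singular M-matrix, possibly reducible, with $Ae\ge0$. Let $X^*=\{x\mid Ax=b\}$ be nonempty, and suppose that $\operatorname{dist}(x,X^*)\le\bar\kappa\|Ax-b\|$ for all $x$, with $\bar\kappa>0$. Put $\mu=1/(8\bar\kappa)$. For each $k$, let $A+\mu I=F_k-G_k$ be a weak regular splitting, let $E_k$ be diagonal with $0\le E_k\le I$, and let $U_k=\{i\mid(E_k)_{ii}>0\}$. Assume that the schedule is of class $(D,m,B)$ and that $(E_kF_k^{-1}e)_i\ge\theta>0$ for $i\in U_k$. Then the iteration*

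$$x(k+1)=(I-E_k)x(k)+E_kF_k^{-1}(G_k\hat x+\mu\hat z+b),$$

*with $z$ updated as in (4.3) and $\omega$ chosen for $\sigma=\mu\theta$, halves the error in $O(\bar\kappa BD/\theta)$ steps.*

*Proof.* Let $Jz=(A+\mu I)^{-1}(\mu z+b)$. The matrix $\mu(A+\mu I)^{-1}$ is nonnegative with row sums at most one. Also $\|AJz-b\|=\mu\|z-Jz\|\le2\mu\operatorname{dist}(z,X^*)$. This proves (4.1). Since

$$0\le F_k^{-1}G_ke=e-F_k^{-1}(A+\mu I)e\le e-\mu F_k^{-1}e,$$

(4.2) holds with $\sigma_{ik}=\mu(F_k^{-1}e)_i$. Apply Theorem 4.1 with $\alpha_{ik}=(E_k)_{ii}$. ∎

*Remark.* The inner splittings may overlap and change from step to step. Suppose that $A$ has unit diagonal and that $F_k$ arises from $A+\mu I$ by deleting off-diagonal entries. Then $F_k^{-1}\ge(1+\mu)^{-1}I$, so $\theta$ can be taken as $(1+\mu)^{-1}$ times a lower bound for the positive weights. The shift removes the need for two hypotheses of [19, Theorem 5.1]: the condition on diagonal entries, and the nonsingularity condition that ensures consistency [13].

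## 5. Common damping parameters and unequal speeds.

Exponentially slow averaging is known when the graph changes with time [16]. The next theorem shows that it occurs for a fixed matrix with $\kappa\le n/4$, through small changes in the order of the updates alone.

**THEOREM 5.1.** *Let $P$ be the cyclic shift of order $n$, let $\Omega$ be any damping, and put $\Lambda=\left(\sum_i\omega_i^{-1}\right)/\max_i\omega_i^{-1}$. For the class $(3,1,2)$,*

$$\mathcal T(\Omega)\ge\tfrac1{16}\exp(c\Lambda),$$

*where $c>0$ is absolute. A periodic schedule, depending on $\Omega$, with two processors and no delays suffices for this bound.*

For $\Omega=\omega I$ we have $\Lambda=n\ge4\kappa$. If $\omega<1$, this iteration satisfies all hypotheses of [19, Theorem 5.1], so it converges, but exponentially slowly. In general $\Lambda\ge n\min_i\omega_i/\max_i\omega_i$. A halving time polynomial in $n$ therefore requires parameters that differ by a factor of order at least $n/\log n$.

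*Proof.* Put $w_i=1/\omega_i$, $w=\max_iw_i$, $W=\sum_iw_i$, and $a=W/8$. By decreasing $c$, we may assume $\Lambda\ge256$, so that $1\le w\le a/32$.

Extend the indices periodically to $\mathbb Z$, and assign positions by $y_0=0$, $y_{i+1}=y_i+w_i$. Let

$$I_l=\{i\mid(2l-1)a\le y_i<(2l+1)a\},$$

so that $I_{l+4}=I_l+n$. Processor 1 owns the arcs with even $l$, and processor 2 owns the others. At each step one processor updates all its components, without delay.

A *round* consists of three steps, in the order $1,2,2$ or $1,1,2$. A *phase* consists of $L=\lceil3a/2\rceil$ equal rounds. The two kinds of phase alternate, beginning with the first. This schedule is of class $(3,1,2)$. A backward walk started at time $6Lq$, where $q$ is a positive integer, meets phases $l=0,\dots,2q-1$. In phase $l$, the arc $I_l$ is updated twice per round and $I_{l+1}$ once.

We claim that a walk which begins phase $l$ within $a/2$ of position $2la$ ends it within $a/2$ of $2(l+1)a$, except with probability $2\exp(-c\Lambda)$. Measure positions from $2la$. Let $i_0$ be the starting index, and let $i_1,i_2,i_3$ be the first indices with positions $\ge a$, $\ge3a/2$, and $>5a/2$, respectively.

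Imagine the phase continued indefinitely. The numbers $\xi_i$ of updates needed to leave the successive indices are independent geometric variables with means $w_i$. For $\nu=2,3$, the time, in rounds, needed to reach $i_\nu$ differs by at most $2$ from

$$Y_\nu=\frac12\sum_{i_0\le i<i_1}\xi_i+\sum_{i_1\le i<i_\nu}\xi_i .$$

Since $\mathbb EY_\nu=y_{i_\nu}-(y_{i_0}+y_{i_1})/2$,

$$\mathbb EY_2\le5a/4+w,\qquad\mathbb EY_3\ge7a/4-w/2 .$$

The subexponential norm of $\xi_i-w_i$ is $O(w_i)$, and $\sum w_i^2\le wW$ over the indices involved. Bernstein's inequality [21, Theorem 2.8.1] gives, with an absolute $c'>0$,

$$\mathbb P\left(|Y_\nu-\mathbb EY_\nu|>a/8\right)\le2\exp\left(-c'\min\left\{\frac{a^2}{wW},\frac aw\right\}\right)=2\exp(-c'\Lambda/64).$$

If neither deviation occurs, then after $L$ rounds the walk has reached $i_2$ but not $i_3$. The exceptional probability is at most $\min\{1,4\exp(-c'\Lambda/64)\}\le2\exp(-c'\Lambda/128)$. This proves the claim. The same argument applies with all positions shifted by $4a$.

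Let all initial vectors equal $1$ on $I_0$, $-1$ on $I_2$, and $0$ elsewhere, so that $r(0)=1$. Start two walks at time $6Lq$, within $a/2$ of the positions $0$ and $4a$. Except with probability $4q\exp(-c\Lambda)$ each, they stop in $I_{2q}$ and $I_{2q+2}$. Modulo $n$, these arcs are $I_0$ and $I_2$ in some order. Hence

$$r(6Lq)\ge1-8q\exp(-c\Lambda).$$

If $\mathcal T(\Omega)$ is finite, take $q=\mathcal T(\Omega)$. The left side is then at most $1/2$, and the theorem follows. ∎

The last result shows that the product $\kappa BD$ in Theorem 3.1 is attained, up to a logarithm, by some matrices and classes with arbitrarily large $B$.

**PROPOSITION 5.2.** *Let $\kappa\ge2$, let $B=D$ be even, and let $n\ge\kappa B$. The matrix $P=(1-\kappa^{-1})I+(\kappa n)^{-1}ee^T$ has constant $\kappa$ in (2.1). For the class $(D,1,B)$, every damping satisfies*

$$\mathcal T(\Omega)\ge\frac{\kappa BD}{32\log(\kappa B)}.$$

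*Proof.* The first assertion follows from $x-Px=\kappa^{-1}(x-ee^Tx/n)$, with equality in (2.1) for $x=(1,-1,0,\dots,0)^T$. Put $\ell=\log(\kappa B)>1$, and call an index *slow* if $\omega_i\le2\ell/D$.

Suppose that two indices are slow. Give them the initial values $1$ and $-1$, and give the others $0$. Update all components, without delay, at the steps $k\equiv-1\pmod D$. Each update changes a slow component by at most $4\ell/(\kappa D)$. Thus $r(k)\ge1-4\ell k/(\kappa D^2)$, and $\mathcal T(\Omega)\ge\kappa D^2/(8\ell)$.

Otherwise at most one index is slow. Put $h=D/2$. Update all components at every step, and let the steps $ah\le k<(a+1)h$ read $x((a-1)h)$. The vectors $y_a=x(ah)$ satisfy

$$y_{a+1}=\Gamma y_a+(I-\Gamma)Py_{a-1},\qquad\Gamma=(I-\Omega)^h,$$

and $\Gamma_{ii}\le1/(\kappa B)$ unless $i$ is slow. Take $y_{-1}=-e$ and all other initial vectors equal to $e$. Let $\epsilon_a$ be the largest value of $|(y_a)_i-(-1)^a|$ over the indices that are not slow. Then $\epsilon_{-1}=\epsilon_0=0$ and

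$$\epsilon_{a+1}\le\epsilon_{a-1}+\frac2n+\frac2{\kappa B}\le\epsilon_{a-1}+\frac4{\kappa B}.$$

Both $y_a$ and $y_{a-1}$ enter $r(ah)$, so $r(ah)\ge1-4a/(\kappa B)$. It follows that $\lceil\mathcal T(\Omega)/h\rceil\ge\kappa B/8$. Since $\mathcal T(\Omega)\ge h$ by Proposition 2.1, we obtain $\mathcal T(\Omega)\ge\kappa BD/32$. ∎

## 6. Conclusions.

For every weak regular splitting of an irreducible singular M-matrix, with bounded delays and comparable processor speeds, the best worst-case halving time of the damped asynchronous iteration has order $\|(I-P)^{\#}\|D$. This order is attained by damping a suitable set of components, and also by an explicit two-stage method with a diagonal shift. A common damping parameter can miss it by an exponential factor.

The constants were not optimized, and the one in Theorem 3.1 is very large. It remains open whether an optimal damping can be found at much less than the cost of solving the system, and whether Corollary 4.2 holds without convexity of the fixed point set.
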